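# Absolute Stability with a Fading Sector Margin: Sharp Conditions on the Offset Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of Scholl derives attractivity of Lur'e systems from a possibly semidefinite Lyapunov-like function. It requires the perturbation to keep a time-independent class-$\mathcal K$ offset from the sector boundary. This article determines how far that requirement can be weakened. We admit offsets $\ell(t,|\zeta|)$, nondecreasing in $|\zeta|$, that may fade or vanish for arbitrarily long periods. Under otherwise unchanged assumptions, attractivity follows from a divergence condition that involves the plant only through its observability index $\nu$. For continuous offsets, this condition is also necessary for the conclusion to hold for all systems of index $\nu$. A uniform version characterizes uniform asymptotic stability in the same sense, with no rank condition on the output matrix. For the scalar circle criterion we obtain a threshold that is exact for each plant. Let $N\ge1$ be the larger of the numbers of imaginary eigenvalues at the two boundary slopes. An offset of order $q\ge2$, active on intervals of nonincreasing lengths $\delta_j\le1$, guarantees global attractivity for every placement of the intervals if and only if $\sum_j\delta_j^{1+q(N-1)}=\infty$.

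**Keywords:** *absolute stability, Lyapunov-like functions, sector constraints, circle criterion, intermittent damping*

## 1 Introduction

The aim of this article is to characterize the sector margins that make a nonstrict absolute stability criterion conclusive. Our starting point is the main result of Scholl [1, Thm. 5.4]. There, a continuous function $V$ has derivative at most $-w$, where $w$ is the quadratic form describing the sector. Attractivity follows if the perturbation satisfies $w\ge\kappa(|\zeta|)$ at all times, for some $\kappa\in\mathcal K$. Uniform asymptotic stability is obtained when the output matrix has full column rank [1, Thm. 5.5]. A related result for norm bounds is [2, Thm. 5.6.25], and time-independent margins also underlie the input-to-state results of [3].

Time-dependent dissipation has been studied mainly for specific damped systems. Persistent excitation is the classical route to uniform stability [4]. For a linear oscillator with bounded damping, bounded away from zero on intervals of lengths $\delta_j$, the condition $\sum\delta_j^3=\infty$ is sufficient and the exponent is best possible. See [5, 6, 7], where [6, 7] also treat nonlinear second-order equations. Hante, Sigalotti and Tucsnak [8] give series conditions in the interval lengths for linear systems $\dot x=(A-\mu(t)BB^\top)x$ with dissipative $A$. For linear gradient flows, a series condition is sufficient [9], and it is necessary for the corresponding class of signals [10]. From these works we take the ideas of summing losses over time windows and of concatenating windows with small loss.

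The linear arguments compare a solution with the undamped flow, and bound the difference by the dissipated energy. No such comparison is available for a general sector, because the perturbation can change the trajectory substantially while dissipating nothing. The key step here is a pointwise estimate that survives this. On short intervals, the norm of the output dominates a polynomial of degree $\nu-1$, whatever the perturbation does. It leads to three results.

- Thm. 4.3 replaces the class-$\mathcal K$ offset of [1] by any offset that satisfies a divergence condition. It keeps the general sector, the nonquadratic semidefinite $V$ and the regional statement. It contains both theorems of [1] and removes the rank condition.
- Thm. 5.1 shows that no further continuous offset of the form considered is admissible for the class of systems of index $\nu$.
- Thms. 6.1 and 6.2 treat the scalar circle criterion plant by plant. The cubic law for the oscillator corresponds to $N=q=2$.

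Sec. 2 states the problem and Sec. 3 introduces the divergence condition. Secs. 4 and 5 prove sufficiency and necessity. Sec. 6 treats the circle criterion, Sec. 7 gives an example, and Sec. 8 concludes. The lemmas are collected in the appendix.

*Notation.* The Euclidean norm is $|\cdot|$, and $|I|$ is the length of an interval $I$. Empty products equal one. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem description

We study
$$\dot x=Ax-Ba(t,\zeta),\qquad \zeta=Cx,\qquad t\ge0, \tag{1}$$
with $x\in\mathbb R^n$, $\zeta\in\mathbb R^p$, $a(t,\zeta)\in\mathbb R^m$ and $C\neq0$. The sector is $\{w\ge0\}$ for a quadratic form $w(\zeta,\alpha)$ on $\mathbb R^p\times\mathbb R^m$.

**▶ Assumption 2.1.** The function $a$ is continuous and $a(t,0)=0$. On each bounded set it is Lipschitz in $\zeta$, with a constant independent of $t$. ◁

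We call the origin *globally attractive* if every solution tends to zero, whatever its initial time $t_0\ge0$. It is *globally uniformly asymptotically stable* if, moreover, it is uniformly stable and the convergence, measured in $t-t_0$, is uniform in $t_0$ and over compact sets of initial states.

Let $\mathcal U$ be the unobservable subspace of $(A,C)$, and let $x_\perp$ be the orthogonal projection of $x$ onto $\mathcal U^\perp$. The *observability index* is the least $\nu\ge1$ for which
$$CA^\nu=\sum_{j=0}^{\nu-1}R_jCA^j \tag{2}$$
holds with some matrices $R_j$. It is at most $n$, and (2) is solvable for every larger $\nu$ as well.

## 3 The underlying idea

**Time-dependent offsets**

**▶ Definition 3.1 (Offset).** An *offset* is a function $\ell:[0,\infty)^2\to[0,\infty)$ such that:

- $\ell(t,s)$ is measurable in $t$, and continuous and nondecreasing in $s$;
- for every $R$ there is $c_R$ with $\ell(t,s)\le c_Rs^2$ for all $t$ and all $s\le R$.

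The corresponding constraint set is
$$\Omega_\ell=\{x:\ w(Cx,a(t,Cx))\ge\ell(t,|Cx|)\ \text{ for all }t\ge0\}.\qquad ◁$$

The quadratic bound is natural, since $w(\zeta,a(t,\zeta))$ obeys it by Assumption 2.1. In particular, every class-$\mathcal K$ function that can occur in [1, Thm. 5.4] is $O(s^2)$ at zero and is therefore an offset.

**The divergence condition**

An offset causes little loss if it is active only near zeros of the output. A nonzero output can have $\nu-1$ zeros arbitrarily close together. We therefore measure the offset along the least favorable polynomial. For a compact interval $I$, an integer $d\ge0$ and $r>0$, put
$$\Lambda_d(I,r)=\min_{\tau_1,\dots,\tau_d\in I}\ \int_I\ell\Big(t,\ r\prod_{j=1}^d|t-\tau_j|\Big)\,dt .$$
Given $h>0$, we use the overlapping windows $I_k=[kh,(k+2)h]$, $k\ge0$.

**▶ Definition 3.2 (Divergence conditions).** The offset satisfies $(\mathrm D_d)$ if
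$$\sum_{k=0}^\infty\Lambda_d(I_k,r)=\infty\qquad\text{for all }r,h>0 .$$
It satisfies $(\mathrm U_d)$ if, for all $r,h>0$,
$$\inf_{j\ge0}\ \sum_{k=j}^{j+J}\Lambda_d(I_k,r)\to\infty\quad\text{as }J\to\infty .\qquad ◁$$

**▶ Proposition 3.3 (Explicit tests).** Let $\ell(t,s)=\mu(t)\kappa(s)$ be an offset with $0\le\mu\le1$ and $\kappa\in\mathcal K$. Put $M_i=\int_i^{i+1}\mu\,dt$.

(a) If $\sum_iM_i\,\kappa(rM_i^d)=\infty$ for all $r>0$, then $(\mathrm D_d)$ holds. If $\kappa(s)\ge cs^q$ near zero, it suffices that $\sum_iM_i^{1+qd}=\infty$.

(b) If $\inf_t\int_t^{t+T}\mu>0$ for some $T$, then $(\mathrm U_d)$ holds for every $d$.

(c) If $\mu$ is nonincreasing and $\int_0^\infty\mu=\infty$, then $(\mathrm D_d)$ holds for every $d$. ◁

*Proof.* Suppose $\int_I\mu\ge M>0$. Deleting the points within distance $M/(4d+4)$ of some $\tau_j$ removes at most half of this mass. Thus
$$\Lambda_d(I,r)\ge\tfrac M2\,\kappa\Big(r\big(\tfrac M{4d+4}\big)^d\Big).$$
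For fixed $h$, each interval $[i,i+1]$ meets boundedly many windows. One of them therefore has mass at least $cM_i$, and each window is selected for boundedly many $i$. This gives (a). In case (b), every sufficiently long run of consecutive windows contains one of mass at least $c$. In case (c), $\Lambda_d(I_k,r)\ge c\,\mu((k+2)h)$. ∎

**▶ Remark 3.4 (Quadratic offsets).** For $\kappa(s)=s^2$, the minimizer is the monic orthogonal polynomial of the weight $\mu$ on $I$. Unless $\mu=0$ almost everywhere on $I$,
$$\Lambda_d(I,r)=r^2\,\frac{\det H_d}{\det H_{d-1}},\qquad H_j=\Big(\int_I\mu(t)\,t^{i+l}\,dt\Big)_{i,l=0}^{j},$$
where $\det H_{-1}=1$. ◁

## 4 Main result

**Assumptions**

The following hypotheses are those of [1, Sec. 5].

**▶ Assumption 4.1.** There is a matrix $K$ such that $A_K=A-BKC$ is Hurwitz and $w(\zeta,K\zeta)\ge c|\zeta|^2$ for all $\zeta$. ◁

**▶ Assumption 4.2.** The function $V:\mathbb R^n\to\mathbb R$ is continuous with $V(0)=0$. Its upper right Dini derivative along solutions of (1) satisfies
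$$D^+V(x)\le-w(Cx,a(t,Cx))\qquad\text{for all }x,\ t. \tag{3}$$
The same holds with $K\zeta$ in place of $a(t,\zeta)$. ◁

**Attractivity and uniform asymptotic stability**

For $\upsilon\in(0,\infty]$, write $L_{<\upsilon}=\{x:V(x)<\upsilon\}$. The value $\upsilon=\infty$ gives global statements.

**▶ Theorem 4.3 (Attractivity).** Let Assumptions 2.1, 4.1 and 4.2 hold. Let $(A,C)$ have observability index at most $\nu$, and put $d=\nu-1$. Suppose $L_{<\upsilon}\subseteq\Omega_\ell$ for an offset $\ell$.

(i) The origin is uniformly stable, and solutions starting in $L_{<\upsilon}$ are bounded.

(ii) If $(\mathrm D_d)$ holds, every solution starting in $L_{<\upsilon}$ tends to zero.

(iii) If $(\mathrm U_d)$ holds, this convergence is uniform in the initial time and over compact subsets of $L_{<\upsilon}$. ◁

*Proof.* Fix a compact set $X\subset L_{<\upsilon}$ and a solution with $x(t_0)=x_0\in X$. The constants below do not depend on $t_0$ or $x_0$. Steps 1 and 2 follow [1].

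1. By (3), the continuous function $V(x(t))+\int^tw$ is nonincreasing along every solution. Applying this to $\dot x=A_Kx$ on $[0,\infty)$ gives
$$V(x)\ge c\int_0^\infty|Ce^{A_Kt}x|^2dt\ge c|x_\perp|^2, \tag{4}$$
because $(A_K,C)$ also has unobservable subspace $\mathcal U$.

2. On $L_{<\upsilon}$ we have $w\ge0$. Hence $V(x(t))\le V(x_0)$, and $|\zeta(t)|^2\le cV(x_0)$ by (4). Assumption 2.1 then gives $|a(t,\zeta(t))|\le c|\zeta(t)|$. Writing (1) as $\dot x=A_Kx+B(K\zeta-a)$, we obtain, for some $\lambda>0$,
$$|x(t)|\le ce^{-\lambda(t-s)}|x(s)|+c\max_{[s,t]}|\zeta|,\qquad t\ge s\ge t_0. \tag{5}$$
So the solution exists for all $t\ge t_0$, and $|x(t)|\le c|x_0|+c\sqrt{V(x_0)}$. This proves (i).

3. Put $\bar V(x)=\inf_{u\in\mathcal U}V(x+u)$. Then
$$c|x_\perp|^2\le\bar V(x)\le V(x_\perp). \tag{6}$$
For $u\in\mathcal U$, the function $x(t)+e^{A(t-s)}u$ solves (1) and has the same output as $x(t)$. Integrating (3) along it and taking the infimum over $u$ yields
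$$\bar V(x(t))\le\bar V(x(s))-\int_s^t\ell(\tau,|\zeta(\tau)|)\,d\tau. \tag{7}$$

4. By step 2 and Lemma A.2, there are $h,c_0>0$ with the following property. Every window $I_k\subset[t_0,\infty)$ contains points $\tau_1,\dots,\tau_d$ such that
$$|\zeta(t)|\ge c_0\,|x_\perp(kh)|\prod_{j=1}^d|t-\tau_j|,\qquad t\in I_k .$$

5. Given $\varepsilon>0$, choose $\delta>0$ such that $V(x)\le\varepsilon$ for $|x|\le\delta$. If $\bar V(x(kh))>\varepsilon$, then $|x_\perp(kh)|>\delta$ by (6). Almost every time lies in at most two windows, so (7) and step 4 give
$$\sum_{k:\ kh\ge t_0,\ \bar V(x(kh))>\varepsilon}\Lambda_d(I_k,c_0\delta)\le2\max_XV .$$
The function $\bar V(x(t))$ is nonincreasing. Under $(\mathrm D_d)$ it is therefore eventually at most $\varepsilon$. Under $(\mathrm U_d)$ this happens within a time independent of $t_0$ and $x_0$.

6. By (6), $\zeta(t)\to0$, and by (5), $x(t)\to0$. Both limits are uniform under $(\mathrm U_d)$. ∎

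Taking $\mu\equiv1$ in Prop. 3.3(b) shows that the hypotheses of [1, Thm. 5.4] already imply uniform asymptotic stability for every $C\ne0$. Part (ii) also covers offsets such as $\kappa(s)/(1+t)$, and offsets that vanish for arbitrarily long periods.

## 5 Necessity of the divergence condition

**▶ Theorem 5.1 (Converse).** Let $\ell$ be a continuous offset, $\nu\ge1$ and $d=\nu-1$. Consider systems (1) with $n=\nu+1$, $p=m=2$ and observability index $\nu$ that satisfy Assumptions 2.1, 4.1 and 4.2 with
$$w=\zeta^\top\alpha,\qquad K=I_2,\qquad V=\tfrac12|x|^2,$$
and for which $\Omega_\ell=\mathbb R^n$.

(i) If $(\mathrm D_d)$ fails, the origin of some such system is not globally attractive.

(ii) If $(\mathrm U_d)$ fails, the origin of some such system is not globally uniformly asymptotically stable. ◁

Hence, for a continuous offset, $(\mathrm D_{\nu-1})$ is equivalent to the validity of the conclusion of Thm. 4.3(ii) for all systems of index $\nu$. The same is true of $(\mathrm U_{\nu-1})$ and Thm. 4.3(iii).

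*Proof.* We place zeros of the output at the points that minimize $\Lambda_d$. A lossless part of the perturbation steers the state from one window to the next.

1. *The system.* For $s>0$ define $g(t,s)=s^{-3}\int_s^{2s}\ell(t,u)\,du$. Then
$$\ell(t,s)\le s^2g(t,s)\le\ell(t,2s). \tag{8}$$
Both $g$ and $s\,\partial_sg$ are bounded for bounded $s$, uniformly in $t$. Thus $g(t,|\zeta|)\zeta$, extended by zero at $\zeta=0$, satisfies Assumption 2.1.

   Let $S\in\mathbb R^{\nu\times\nu}$ have entries $S_{i,i+1}=1=-S_{i+1,i}$ and zeros elsewhere. Take
$$x=(\xi,\eta)\in\mathbb R^\nu\times\mathbb R,\qquad \zeta=(\xi_1,\eta),\qquad A=\operatorname{diag}(S,0),\qquad B=C^\top .$$
This pair is observable with index $\nu$. Since $A$ is skew-symmetric, $A-C^\top C$ is Hurwitz, and $\dot V=-w$ for every perturbation. For bounded continuous functions $\sigma(t)$ and $\theta(t)\ge0$, set
$$a(t,\zeta)=G\zeta+\sigma(t)(-\eta,\xi_1)^\top,\qquad G=g(t,|\zeta|)+\theta(t).$$
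Then $w=G|\zeta|^2\ge\ell(t,|\zeta|)$, so all hypotheses hold. With $e_1$ the first unit vector, the system reads
$$\dot\xi=S\xi+e_1(\sigma\eta-G\xi_1),\qquad\dot\eta=-\sigma\xi_1-G\eta, \tag{9}$$
and $\frac d{dt}|x|^2=-2G|\zeta|^2$.

2. *Time scaling.* Let $r,h$ be values for which the condition fails. Replacing $\ell(t,s)$ by $\omega^{-1}\ell(t/\omega,s)$ and $(r,h)$ by $(r\omega^{-d},\omega h)$ leaves every term $\Lambda_d(I_k,r)$ unchanged. A counterexample $(A,a)$ for the new offset gives the counterexample $(\omega A,\ \omega a(\omega t,\zeta))$ for the old one. Let $\beta$ and $T$ be the constants of Lemma A.4, which depend only on $\nu$. Taking $\omega$ large, we may assume
$$g(t,s)\le\beta^2\ \text{ for }s\le1,\qquad h\ge(d+1)(T+2).$$

3. *Windows.* Choose distinct points $\tau_{k,1},\dots,\tau_{k,d}\in I_k$ with
$$\lambda_k:=\int_{I_k}\ell\Big(t,r\prod_j|t-\tau_{k,j}|\Big)dt\le\Lambda_d(I_k,r)+2^{-k}.$$
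The overlap $I_k\cap I_{k+1}$ has length $h$. Its interior therefore contains an interval $J_k$ of length $T$ at distance at least one from all $\tau_{k,j}$. It follows that
$$\int_{J_k}\ell(t,r)\,dt\le\lambda_k. \tag{10}$$

4. *Solutions with prescribed zeros.* Consider (9) on $I_k$ with $\sigma=\theta=\eta=0$ and $|\xi(kh)|^2=E_k\in(0,\rho^2]$, where $\rho\le\frac12$ is fixed below. The map
$$\xi(kh)\mapsto\big(\xi_1(\tau_{k,1}),\dots,\xi_1(\tau_{k,d})\big)$$
is odd and continuous from a sphere in $\mathbb R^{d+1}$ to $\mathbb R^d$. By the Borsuk–Ulam theorem it has a zero. Call the corresponding solution $\xi^k$.

   Lemma A.3 gives $|\xi^k_1(t)|\le c_1\rho\prod_j|t-\tau_{k,j}|$, with $c_1$ depending only on $\nu$. Fix $\rho$ so that also $2c_1\rho\le r$ and $4\rho\le r$. By (8),
$$E_k-2\lambda_k\le|\xi^k(t)|^2\le E_k,\qquad t\in I_k. \tag{11}$$

5. *Concatenation.* Take a finite or infinite block of consecutive indices with
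$$4\sum\lambda_k\le\beta^2\rho^2. \tag{12}$$
Put $E_k=\rho^2$ at its first index and $E_{k+1}=E_k-4\lambda_k$ thereafter. For consecutive indices of the block, let $\xi^-=\xi^k(\min J_k)$ and $\xi^+=\xi^{k+1}(\max J_k)$. By (10)–(12), their squared norms lie in $[(1-\beta^2)\rho^2,\rho^2]$, and
$$|\xi^-|^2-|\xi^+|^2\ge2\lambda_k\ge2\int_{J_k}\ell(t,4\rho)\,dt .$$
Lemma A.4 supplies $\sigma,\theta$ on $J_k$ that steer $(\xi^-,0)$ to $(\xi^+,0)$. Set $\sigma=\theta=0$ outside these intervals. Both functions are then bounded and continuous. The resulting solution satisfies $(1-\beta^2)\rho^2\le|x|^2\le\rho^2$ on all windows of the block.

6. *Choice of blocks.* If the series converges, some tail satisfies (12). This proves (i).

   If $(\mathrm U_d)$ fails, there are arbitrarily long blocks whose sums are bounded by one constant. Divide the second half of each into a sufficiently large fixed number of nearly equal pieces, and keep the piece with the smallest sum. This gives arbitrarily long and arbitrarily late blocks satisfying (12). Applying step 5 to a sequence of them with disjoint time ranges and increasing lengths proves (ii). ∎

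## 6 The circle criterion

For an individual plant, the observability index may overestimate the relevant degree. In this section $p=m=1$ and
$$w(\zeta,\alpha)=(\alpha-k_1\zeta)(k_2\zeta-\alpha),\qquad k_1<k_2 .$$
We suppose that Assumption 4.1 holds and that $V=x^\top Px$, with $P=P^\top$, satisfies
$$2x^\top P(Ax-B\alpha)+w(Cx,\alpha)\le0\qquad\text{for all }x,\alpha. \tag{13}$$
This is the LMI of the nonstrict circle criterion [1, Secs. 6 and 10]. It implies Assumption 4.2 for every perturbation.

Put $A_i=A-k_iBC$ for $i=1,2$. By Thm. 4.3(i), applied with $a=k_i\zeta$ and $\ell=0$, $e^{A_it}$ is bounded for $t\ge0$. Hence $\mathbb R^n$ is the direct sum of the stable subspace of $A_i$ and a subspace $\mathcal E_i$ on which $A_i$ is semisimple with imaginary spectrum. We consider the critical case
$$N:=\max(\dim\mathcal E_1,\dim\mathcal E_2)\ge1 .$$

**Reduction of the degree**

**▶ Theorem 6.1.** In this setting, Thm. 4.3(ii) holds with $(\mathrm D_{N-1})$ in place of $(\mathrm D_{\nu-1})$. ◁

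*Proof.* Suppose a solution starting in $L_{<\upsilon}$ does not tend to zero, and write $\alpha(t)=a(t,\zeta(t))$. The solution is bounded. By (5)–(7), $\bar V$ has a positive limit along it, so $|x_\perp|$ stays bounded away from zero.

Choose $h$ so small that Lemma A.2 applies on intervals of length $2h$, both to this solution and to the linear systems $\dot x=A_ix$ on $\mathcal E_i$. By that lemma, the $L^2$ norm of $\zeta$ over any interval of length $h$ is at least a fixed positive constant. Let $\|\cdot\|_k$ be the norm of $L^2(I_k)$, for large $k$.

1. The coefficient of $\alpha^2$ in (13) is $-1$. Completing the square gives a row vector $F$ with
$$\dot V\le-w-e^2,\qquad e=\alpha-Fx .$$
Since $V\ge0$ and $w\ge0$ along the solution, $w\in L^1$ and $e\in L^2$.

2. Put $f_i=\alpha-k_i\zeta$, so that $|f_1f_2|=w$. On $I_k$, compare $f_i$ with
$$\hat f_i(t)=(F-k_iC)\,e^{(A-BF)(t-kh)}x(kh).$$
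Variation of constants gives $\|f_i-\hat f_i\|_k\le c\|e\|_k$. After a time shift, the $\hat f_i$ belong to a fixed finite-dimensional space of real-analytic functions. A product of two nonzero such functions is nonzero. Compactness of the unit sphere therefore yields
$$\|\hat f_1\|_k\|\hat f_2\|_k\le c\int_{I_k}|\hat f_1\hat f_2|\,dt .$$
All these norms are bounded in $k$, so
$$\|f_1\|_k\|f_2\|_k\le c\Big(\int_{I_k}w\,dt+\|e\|_k\Big).$$
The right-hand side is square summable.

3. Since $f_1-f_2=(k_2-k_1)\zeta$, the functions $f_1,f_2$ cannot both be small in $L^2$ on an interval of length $h$. Thus $\min_i\|f_i\|_k$ is square summable. Consecutive windows overlap in length $h$, so the minimizing index is eventually constant. Hence $f_i\in L^2$ for one $i$.

4. For that $i$ we have $\dot x=A_ix-Bf_i$. The stable component of $x$ is therefore in $L^2$ and tends to zero. Let $x_c$ be the component in $\mathcal E_i$, and put $z_k(t)=Ce^{A_i(t-kh)}x_c(kh)$. Then
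$$\max_{I_k}|\zeta-z_k|\to0,\qquad\sum_k\|\zeta-z_k\|_k^2<\infty .$$
In particular, $\max_{I_k}|z_k|$ is bounded away from zero for large $k$. As $\dim\mathcal E_i\le N$, Lemma A.2 gives
$$|z_k(t)|\ge2r\prod_{j=1}^{N-1}|t-\tau_{k,j}|\qquad\text{on }I_k,$$
with $\tau_{k,j}\in I_k$ and $r>0$ independent of $k$.

5. Monotonicity and the quadratic bound on $\ell$ give
$$\ell(t,|z_k|/2)\le\ell(t,|\zeta|)+\ell(t,|\zeta-z_k|)\le w+c|\zeta-z_k|^2 .$$
Integrating and summing shows that $\sum_k\Lambda_{N-1}(I_k,r)<\infty$, a contradiction. ∎

**The exact exponent**

For $q\ge2$, put $\gamma=(k_2-k_1)/q$ and $\kappa_q(s)=\gamma^2\min(s^2,s^q)$.

**▶ Theorem 6.2 (Intermittent margin).** Fix any plant as above, $q\ge2$, and a nonincreasing sequence $\delta_j\in(0,1]$. The following are equivalent.

(a) $\displaystyle\sum_j\delta_j^{\,1+q(N-1)}=\infty$.

(b) The origin is globally attractive for every perturbation that satisfies Assumption 2.1, lies in the closed sector $[k_1,k_2]$ at all times, and obeys
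$$w(\zeta,a(t,\zeta))\ge\kappa_q(|\zeta|)\qquad\text{for all }\zeta$$
during some family of disjoint time intervals of lengths $\delta_j$. ◁

*Proof.* Put $d=N-1$. Assume (a), and let $\mu$ be the indicator function of the union of the intervals. At least half of each interval lies in one cell $[i,i+1]$. By superadditivity of $s\mapsto s^{1+qd}$,
$$\sum_iM_i^{1+qd}\ge\sum_j(\delta_j/2)^{1+qd}=\infty .$$
Prop. 3.3(a) and Thm. 6.1 give (b).

Now suppose the series converges. Replacing $(B,a,k_1,k_2)$ by $(-B,-a,-k_2,-k_1)$ if necessary, we may assume $\dim\mathcal E_1=N$.

1. *The perturbation.* For a continuous $\mu$ with values in $[0,1]$, take
$$a(t,\zeta)=k_1\zeta+\gamma\mu(t)\phi(\zeta),\qquad\phi(\zeta)=\operatorname{sign}(\zeta)\min(|\zeta|,|\zeta|^{q-1}).$$
Then $w\ge\mu(t)\kappa_q(|\zeta|)$. All difference quotients of $a(t,\cdot)$ lie in $[k_1,k_2]$. By (13), the distance between two solutions is thus nonincreasing in the seminorm $|x|_P=\sqrt{x^\top Px}$.

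   On $\mathcal U$, the matrix $A_1$ coincides with $A_K$, so $\mathcal E_1\cap\mathcal U=\{0\}$. Hence $|\cdot|_P$ is a norm on $\mathcal E_1$, by (4). Also, $v\mapsto(CA_1^lv)_{l=0}^d$ is an isomorphism from $\mathcal E_1$ onto $\mathbb R^{d+1}$. Let $\pm v_*$ be the unit vectors of $\mathcal E_1$ with $CA_1^lv_*=0$ for $l<d$.

2. *One pulse.* For $0<\delta\le1$, let $\mu$ be the trapezoid that is positive exactly on $(0,3\delta)$ and equals one on $[\delta,2\delta]$. Start at a unit vector $v\in\mathcal E_1$ at time zero, and write $f(t)=\gamma\mu(t)\phi(\zeta(t))$. The moments of $f$ are odd continuous functions of $v$. By the Borsuk–Ulam theorem, some $v=v_\delta$ satisfies
$$\int_0^{3\delta}t^lf(t)\,dt=0,\qquad 0\le l<d. \tag{14}$$
(For this use of antipodality, compare [12].)

   Then $f$ has at least $d$ distinct zeros in $(0,3\delta)$. Otherwise, some nonzero polynomial of degree less than $d$ would have the same sign changes as $f$, contradicting (14). These zeros are also zeros of $\zeta$. Lemma A.3, applied on $[0,3]$ with $\nu=n$, gives $|\zeta|\le c\delta^d$ on $[0,3\delta]$. Hence $|f|\le c\delta^{d(q-1)}$. Taylor expansion of the exponential and (14) yield
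$$\Big|\int_0^{3\delta}e^{-A_1t}Bf(t)\,dt\Big|\le c\,\delta^{1+qd}. \tag{15}$$

   Variation of constants also gives $|Ce^{A_1t}v_\delta|\le c\delta^d$ on $[0,3\delta]$. The Taylor polynomial of this function of degree $d-1$ obeys the same bound. Rescaling to $[0,3]$ shows that $|CA_1^lv_\delta|\le c\delta^{d-l}$ for $l<d$. After changing the sign of $v_\delta$ if necessary,
$$|v_\delta-v_*|\le c\delta. \tag{16}$$

3. *A sequence of pulses.* Round each $\delta_j$ up to the nearest power of two, $\hat\delta_j$, and put $v_j=v_{\hat\delta_j}$. The nonincreasing sequence $\hat\delta_j$ leaves each of its values at most once. By (16), $\sum_j|v_{j+1}-v_j|<\infty$.

   The flow $e^{A_1t}$ on $\mathcal E_1$ is quasiperiodic. We can thus choose times $s_j\ge0$ with
$$s_{j+1}-s_j\ge4,\qquad\big\|(e^{A_1(s_{j+1}-s_j)}-I)|_{\mathcal E_1}\big\|\le2^{-j}.$$
Start a pulse with parameter $\hat\delta_j$ at each $s_j$. This perturbation meets the requirements in (b).

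4. *Failure of attractivity.* By (15) and the boundedness of $e^{A_1t}$ for $t\ge0$, the solution starting from $v_j$ at time $s_j$ reaches $v_{j+1}+\varepsilon_j$ at time $s_{j+1}$, where
$$|\varepsilon_j|\le c\hat\delta_j^{\,1+qd}+2^{-j}+|v_{j+1}-v_j| .$$
These errors are summable. By step 1, the solution starting from $v_J$ at time $s_J$ satisfies
$$|x(s_j)-v_j|_P\le\sum_{i\ge J}|\varepsilon_i|_P\qquad\text{for all }j\ge J.$$
For large $J$, the right-hand side is less than $\frac12\inf_j|v_j|_P$, which is positive. This solution does not tend to zero. ∎

## 7 Example

**▶ Example 7.1.** Take the sector $[0,1]$ and
$$A=\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&-1&0&0\\0&0&0&-1\end{bmatrix},\qquad B^\top=C=\begin{bmatrix}1&0&0&1\end{bmatrix}.$$
With $P=\frac12I_4$, the left-hand side of (13) equals $-x_4^2-\alpha^2$. The matrix $A-kBC$ is Hurwitz for every $k>0$, so $K=\frac12$ is admissible. The eigenvalues of $A$ are $0$, $\pm\mathrm i\sqrt2$ and $-1$. Thus $\nu=4$ and $N=3$.

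Let $a$ satisfy Assumption 2.1 and lie in the closed sector. Suppose $a(t,\zeta)=\zeta-\tanh\zeta$ on disjoint intervals of lengths $\delta_j=j^{-b}$, with $b>0$. Between these intervals, $a$ may follow the sector boundary for arbitrarily long periods, so [1, Thm. 5.4] does not apply in general.

On the intervals, the margin is $\kappa(s)=(s-\tanh s)\tanh s\sim s^4/3$. Prop. 3.3(a) and Thm. 4.3 give global attractivity for $b\le1/13$. Thm. 6.1 extends this to $b\le1/9$. For every $b>1/9$, Thm. 6.2 provides a perturbation with a quartic margin on intervals of these lengths for which global attractivity fails. ◁

## 8 Conclusion

The time-independent class-$\mathcal K$ offset in the Lyapunov-like approach to absolute stability can be replaced by a divergence condition. Among continuous offsets that are nondecreasing in the output norm, this condition describes exactly those that are admissible for all systems of a given observability index. For the scalar circle criterion, the exponent $1+q(N-1)$ is exact for every critical plant. We do not claim that the divergence condition is necessary for a fixed plant and a fixed offset, where the placement of the active intervals relative to the plant's frequencies can matter.

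## A Appendix

In Lemmas A.1–A.3, the pair $(A,C)$ satisfies (2), $d=\nu-1$, and $x$ solves
$$\dot x=Ax+f(t),\qquad|f(t)|\le\Gamma|\zeta(t)|,\qquad\zeta=Cx,$$
on a compact interval $I$.

**▶ Lemma A.1 (Interpolation inequality).** There is $h_0\in(0,1]$, depending only on $A,C,\Gamma,\nu$, with the following property. If $|I|\le h_0$, and $l_0,\dots,l_d$ are the Lagrange polynomials of distinct nodes $t_0,\dots,t_d\in I$, then
$$|\zeta(t)|\le2\sum_{i=0}^d|\zeta(t_i)|\,|l_i(t)|,\qquad t\in I.\qquad ◁$$

*Proof.* Assume $|I|\le1$. Put $C_0=C$ and $C_{j+1}=C_jA-R_{d-j}C$. Then $C_\nu=0$ by (2). The functions $y_j=C_jx$ satisfy
$$\dot y_j=y_{j+1}+v_j,\qquad v_j=R_{d-j}\zeta+C_jf,\qquad|v_j|\le\Gamma'|\zeta|,$$
where $\Gamma'>0$ depends only on the stated data. Repeated integration gives
$$\zeta(t)=\pi(t)+\sum_{j=0}^d\int_I\varphi_{j,s}(t)\,v_j(s)\,ds. \tag{17}$$
Here $\pi$ is a vector polynomial of degree at most $d$, and $\varphi_{j,s}(t)$ equals $(t-s)^j/j!$ for $t>s$ and zero otherwise.

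We first estimate the divided difference of $\varphi=\varphi_{j,s}$ on a nonempty finite set $Y\subset I\setminus\{s\}$:
$$|\varphi[Y]|\le2^{\#Y-1}\,\Phi(Y),\qquad\Phi(Y)=\frac{\min_{y\in Y}|y-s|}{\prod_{y\in Y}|y-s|}. \tag{18}$$
If $Y$ lies on one side of $s$, the mean value theorem for divided differences gives $|\varphi[Y]|\le1\le\Phi(Y)$. Otherwise, let $y_-<s<y_+$ be the extreme points of $Y$. Then
$$\varphi[Y]=\frac{\varphi[Y\setminus\{y_-\}]-\varphi[Y\setminus\{y_+\}]}{y_+-y_-}.$$
Each ratio $\Phi(Y\setminus\{y_\pm\})/\Phi(Y)$ equals the distance from $s$ to some point of $Y$. It is therefore at most $y_+-y_-$, and (18) follows by induction.

Let $t$ differ from the nodes, and put $Y=\{t,t_0,\dots,t_d\}$. The interpolation error of $\varphi_{j,s}$ at $t$ is
$$\Delta_j(t,s)=\varphi_{j,s}[Y]\prod_{i=0}^d(t-t_i).$$
For $s\notin Y$, (18) and the triangle inequality give
$$|\Delta_j(t,s)|\,|l_i(s)|\le2^{d+1}|l_i(t)|\,\frac{|t-t_i|\operatorname{dist}(s,Y)}{|s-t|\,|s-t_i|}\le2^{d+2}|l_i(t)|. \tag{19}$$

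For $\varepsilon>0$, put $\Psi(t)=\sum_i(|\zeta(t_i)|+\varepsilon)|l_i(t)|$, which is at least $\varepsilon$. Let $Q=\max_I|\zeta|/\Psi$. Interpolation reproduces $\pi$, so (17) and (19) imply
$$|\zeta(t)|\le\big(1+\nu\Gamma'2^{d+2}|I|\,Q\big)\Psi(t).$$
This is trivially true at the nodes as well. Choose $h_0$ with $\nu\Gamma'2^{d+2}h_0\le\frac12$. Then $Q\le1+Q/2$, so $Q\le2$. Let $\varepsilon\to0$. ∎

**▶ Lemma A.2 (Polynomial lower bound).** If $0<|I|\le h_0$, there are $\tau_1,\dots,\tau_d\in I$ such that
$$|\zeta(t)|\ge\tfrac12\max_I|\zeta|\ \prod_{j=1}^d|t-\tau_j|,\qquad t\in I .$$
Moreover, $\max_I|\zeta|\ge c|x_\perp(\min I)|$, where $c$ depends only on $A,C,\Gamma,|I|$. ◁

*Proof.* Let $M=\max_I|\zeta|$, and assume $M>0$ for the first claim. For any distinct nodes, Lemma A.1 and $|I|\le1$ give
$$\frac M2\le\sum_{i=0}^d\frac{|\zeta(t_i)|}{\prod_{j\ne i}|t_i-t_j|}. \tag{20}$$
This settles $d=0$. For $d\ge1$ we use Helly's theorem, as in Chebyshev approximation [11]. It states that a finite family of convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do.

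The real polynomials of degree $d$ with leading coefficient $M/2$ form a $d$-dimensional affine space. In it, consider the closed convex sets
$$\mathcal P_t=\{\pi:|\pi(t)|\le|\zeta(t)|\},\qquad t\in I.$$
For suitable signs, $\sum_i\pm|\zeta(t_i)|\,l_i$ has the right-hand side of (20) as its leading coefficient. Scaling it down gives a common element of $\mathcal P_{t_0},\dots,\mathcal P_{t_d}$. Such an intersection is compact. Helly's theorem and the finite intersection property therefore provide a polynomial in all $\mathcal P_t$. Replace each of its complex roots by the nearest point of $I$. This does not increase its modulus on $I$, and the first claim follows.

For the second claim, let $s=\min I$. Variation of constants gives $\max_{t\in I}|Ce^{A(t-s)}x(s)|\le cM$. As a function of $x(s)$, the left-hand side is a seminorm with kernel $\mathcal U$. ∎

**▶ Lemma A.3 (Polynomial upper bound).** Let $|I|\ge1$, and suppose $\zeta$ vanishes at distinct points $\tau_1,\dots,\tau_k\in I$, where $k\le d$. Then
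$$|\zeta(t)|\le c\max_I|\zeta|\ \prod_{j=1}^k|t-\tau_j|,\qquad t\in I,$$
where $c$ depends only on $A,C,\Gamma,\nu$. ◁

*Proof.* Fix $t$. Choose an interval $J\subseteq I$ of length $h_0$ that contains all points of $I$ within $h_0/2$ of $t$. Take as nodes the $\tau_j$ that lie in $J$. Complete them to $\nu$ nodes by adding points of $J$ one at a time, each at distance at least $h_0/(2\nu)$ from all previous nodes.

Only the added nodes contribute in Lemma A.1. Their Lagrange polynomials satisfy
$$|l_i(t)|\le(2\nu/h_0)^d\prod_{\tau_j\in J}|t-\tau_j| .$$
The missing factors $|t-\tau_j|$ are at least $h_0/2$. ∎

**▶ Lemma A.4 (Steering between windows).** There are $\beta\in(0,\frac14]$ and $T\ge4$, depending only on $\nu$, with the following property. Consider (9), with $g\le\beta^2$ for $s\le1$. Let $0<\rho\le\frac12$, and let $J$ be an interval of length $T$. Suppose $\xi^\pm\in\mathbb R^\nu$ satisfy
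$$(1-\beta^2)\rho^2\le|\xi^\pm|^2\le\rho^2,\qquad|\xi^-|^2-|\xi^+|^2\ge2\int_J\ell(t,4\rho)\,dt .$$
Then there are continuous functions $\sigma$ and $\theta\ge0$ on $J$ that steer $(\xi^-,0)$ to $(\xi^+,0)$. They vanish at both endpoints and are bounded by a constant depending only on $\nu$. ◁

*Proof.* Shift $J$ to $[0,T]$. All implied constants depend only on $\nu$.

1. *Making $\eta$ positive.* First take $G=0$ and $\sigma(t)=t$ on $[0,1]$, starting from $(\xi(0),0)$. If $\eta\equiv0$, then $\xi_1\equiv0$, and observability forces $\xi(0)=0$. By linearity,
$$\max_{[0,1]}|\eta|\ge4\beta|\xi(0)|$$
for some $\beta\in(0,\frac14]$. We choose $\beta$ so that this also holds backward from time $T$, with $\sigma(t)=T-t$.

   Now restore $G=g$. On both unit intervals $|x|\le2\rho$. The undamped flow is orthogonal, so the damping changes the solution by at most $2\beta^2\rho$. System (9) is invariant under $(\sigma,\eta)\mapsto(-\sigma,-\eta)$. With suitable signs of $\sigma$, we therefore obtain solution pieces on $[0,t^-]$ and $[t^+,T]$ with the required boundary values, where
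$$t^-\le1,\qquad t^+\ge T-1,\qquad\eta(t^\pm)\ge3\beta\rho .$$
By (8) and the hypothesis, the values $E^\pm=|x(t^\pm)|^2$ satisfy
$$(1-\beta^2)\rho^2\le E^+\le E^-\le\rho^2,\qquad E^--E^+\ge2\int_{t^-}^{t^+}\ell(t,4\rho)\,dt. \tag{21}$$
In particular, $|\xi(t^\pm)|^2\le(1-9\beta^2)\rho^2$.

2. *Joining the values of $\xi$.* On $[t^-,t^+]$ we solve $\dot\xi=S\xi+e_1u$, with $u$ matching the values $\sigma\eta-g\xi_1$ of step 1 at $t^\pm$. These values have modulus at most $2\rho$. Let $u_0$ be their affine interpolant, and put
$$b(t)=e^{-St}e_1,\qquad\psi(t)=\min\{1,\ T(t-t^-),\ T(t^+-t)\}.$$
The trigonometric polynomial $bb^\top$ has a positive definite mean $\bar W$, because $(S,e_1)$ is controllable. Moreover,
$$\int_{t^-}^t\psi\,bb^\top=(t-t^-)\bar W+O(1).$$

   Take $u=(1-\psi)u_0+\psi\,b^\top v$. The function $e^{-St}\xi$ has derivative $bu$, and the first summand of $u$ contributes $O(\rho/T)$ to its increments. For large $T$, the endpoint condition thus determines a vector $v=O(\rho/T)$. It follows that $e^{-St}\xi(t)$ stays within $O(\rho/T)$ of the segment joining its end values. Fix $T$ so large that
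$$|\xi(t)|^2\le(1-2\beta^2)\rho^2\quad\text{on }[t^-,t^+].$$
We also have $|u|\le c\rho$.

3. *Joining the energies.* Let $[E]$ be the point of $[E^+,E^-]$ nearest to $E$, and put $\varsigma=([E]-|\xi|^2+\xi_1^2)^{1/2}$. Then $\beta\rho\le\varsigma\le\rho$. Solve
$$\dot E=-2\varsigma^2g(t,\varsigma)-2\lambda\psi(t),\qquad E(t^-)=E^- .$$
For $\lambda=0$, (8) and (21) give $E(t^+)\ge E^+$. For $\lambda=\rho^2$ we have $E(t^+)<E^+$, since $\int\psi\ge1$. By continuity, some $\lambda\in[0,\rho^2]$ gives $E(t^+)=E^+$. As $E$ is nonincreasing, $[E]=E$ throughout.

4. *Recovering the controls.* Define
$$\eta=\sqrt{E-|\xi|^2}\ge\beta\rho,\qquad\theta=\lambda\psi/\varsigma^2,\qquad\sigma=(u+G\xi_1)/\eta ,$$
with $G=g(t,\varsigma)+\theta$. Then $|\zeta|=\varsigma$, and the first equation of (9) holds. The second follows from
$$\eta\dot\eta=\tfrac12\dot E-\xi_1u=-G\eta^2-\sigma\xi_1\eta .$$
The functions $\theta$ and $\sigma$ are bounded in terms of $\nu$. They match the pieces of step 1 continuously, because $\psi(t^\pm)=0$. ∎

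## References

[1] T. H. Scholl, "A Lyapunov-based perspective on absolute stability," arXiv:2606.19311, 2026.

[2] D. Hinrichsen and A. J. Pritchard, *Mathematical Systems Theory I*. Springer, 2005.

[3] C. Guiver and H. Logemann, "A circle criterion for strong integral input-to-state stability," *Automatica*, vol. 111, 108641, 2020.

[4] E. Panteley, A. Loría, and A. Teel, "Relaxed persistency of excitation for uniform asymptotic stability," *IEEE Trans. Automat. Control*, vol. 46, pp. 1874–1886, 2001.

[5] R. A. Smith, "Asymptotic stability of $x''+a(t)x'+x=0$," *Quart. J. Math. Oxford*, vol. 12, pp. 123–126, 1961.

[6] P. Pucci and J. Serrin, "Asymptotic stability for intermittently controlled nonlinear oscillators," *SIAM J. Math. Anal.*, vol. 25, pp. 815–835, 1994.

[7] L. Hatvani, "On the asymptotic stability for intermittently damped nonlinear oscillators," *Electron. J. Qual. Theory Differ. Equ.*, no. 66, pp. 1–19, 2018.

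[8] F. M. Hante, M. Sigalotti, and M. Tucsnak, "On conditions for asymptotic stability of dissipative infinite-dimensional systems with intermittent damping," *J. Differential Equations*, vol. 252, pp. 5569–5593, 2012.

[9] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Systems Control Lett.*, vol. 109, pp. 24–29, 2017.

[10] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[11] H. Rademacher and I. J. Schoenberg, "Helly's theorems on convex domains and Tchebycheff's approximation problem," *Canad. J. Math.*, vol. 2, pp. 245–256, 1950.

[12] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, pp. 665–670, 1965.
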